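# A Short Proof of PI Regulation for a 1-D Reaction-Diffusion Equation with Constant Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lhachemi, Prieur and Trélat designed a Proportional-Integral (PI) state feedback that regulates the left Neumann trace of a linear one-dimensional reaction-diffusion equation through a right Dirichlet input with a known constant delay. Their main theorem is an exponential Input-to-State Stability (ISS) estimate with fading memory in the $H_0^1$ norm. A second theorem bounds the tracking error. We derive both from one short argument, for the same controller and any bounded reaction coefficient. The closed loop is written as three successive convolutions, which are all compared with a single scalar function. The only parabolic estimates needed follow from Rolle's theorem, integration by parts and Parseval's identity. The controllability of the design model and the equilibrium are obtained from one Cauchy problem for an ordinary differential equation. Stability is proved for initial data in $H_0^1$, and tracking for initial data in $H^2\cap H_0^1$. Both hold at every rate smaller than the decay rates of the assigned poles and of the first stable mode. The reference and the disturbance need only be continuous in time, and the time derivative of the disturbance disappears from the tracking estimate.

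**Index Terms.** Reaction-diffusion equation, PI regulation, Neumann trace, input delay, input-to-state stability.

## I. Introduction

### A. State of the art

A classical way to stabilize a parabolic equation is to place the poles of its finitely many unstable modes and then check that the other modes remain stable [2], [3], [4]. For a reaction-diffusion equation with delayed input, first treated by backstepping in [5], Prieur and Trélat [6] combined this method with the Artstein transformation [7]. Lhachemi, Prieur and Trélat [1] then added an integrator in order to regulate a Neumann trace. Their stability theorem is proved in five lemmas built around a Lyapunov functional with an integral term. Their tracking theorem requires a further mode-by-mode analysis in $H^2$, in which the disturbance is differentiated in time.

Later works on neighboring problems avoid Lyapunov functionals by estimating the finite-dimensional part first and the stable modes afterwards. This is done with exponentially weighted suprema in [8] for time-varying input delays, and in [9] for PI control with a state delay. The stability estimates obtained there are in the norm of the state space, here $L^2$, which controls neither the $H_0^1$ norm nor the Neumann trace.

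The closest argument to ours is that of Djebour, Takahashi and Valein [10] for abstract parabolic systems with input delay. They estimate the predictor, then the unstable modes, and then the stable modes by Duhamel's formula and fractional powers. They reach the $H^1$ level through maximal regularity. Their proof could be adapted to give the stability theorem of [1], but the resulting estimate does not bound the Neumann trace pointwise in time. Regulation by other, observer-based, controllers is studied in [11], [12].

The order of our estimates is that of [8], [10]. Weighted suprema are a standard tool for fading memory [13]. The smoothing estimate below is an elementary instance of a classical property of analytic semigroups [14], and its exponent $3/4$ also underlies the treatment of Neumann measurements in [15]. Our contribution is to combine these ideas in a norm for which one elementary estimate proves both theorems of [1], and to shorten the controllability and equilibrium analyses on which they rest.

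### B. Investigated control problem

Fix $L>0$, $D>0$ and a real function $c\in L^\infty(0,L)$. The plant is

$$
\begin{aligned}
&y_t=y_{xx}+c(x)y+d(t,x), && t>0,\ 0<x<L,\\
&y(t,0)=0,\quad y(t,L)=u_D(t):=u(t-D), && t\ge0,\\
&y(0,\cdot)=y_0,
\end{aligned}\tag{1}
$$

with $u=0$ for $t\le0$. The output $y_x(t,0)$ must follow a reference $r$. Throughout, $y_0\in H_0^1(0,L)$, and the signals $r:\mathbb R_+\to\mathbb R$ and $d:\mathbb R_+\to L^2(0,L)$ are continuous.

The idea is to subtract the free decay of the stable modes from the solution and to estimate the remainder in $C^1([0,L])$. This norm dominates both the $H_0^1$ norm and the Neumann trace. It is also weak enough for Duhamel's integral to converge absolutely, so the triangle inequality suffices. The table lists what is replaced.

| Step | In [1] | Here |
|---|---|---|
| Controllability | Determinants, two cases, two appendix lemmas | One Cauchy problem |
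| Equilibrium | Eigenfunction series | The same Cauchy problem |
| Stability | Tuned Lyapunov functional, coercivity, separate analyses for $t\le D$ and $t\ge D$ | Three convolution bounds |
| Tracking | Second spectral cut-off, eigenfunction asymptotics, integration by parts in time | The same three bounds |

We use no result of [1], no fractional powers and no maximal regularity. Besides basic calculus and linear ordinary differential equations, we rely on the eigenbasis of a Sturm–Liouville operator, the Hautus test and the pole-shifting theorem.

Section II constructs the controller and Section III its equilibrium. Stability is proved in Section IV and tracking in Section V. Section VI discusses the decay rate, and Section VII concludes. Well-posedness is checked in the Appendix.

## II. Control design strategy

The controller in this section is that of [1]. We write $\|\cdot\|$ for Euclidean, matrix and $L^2(0,L)$ norms, $\|\cdot\|_\infty$ for the $L^\infty(0,L)$ norm, and $\|g\|_{H_0^1}=\|g'\|$. For $g\in H_0^1$ we have $\|g\|_\infty\le\sqrt L\|g'\|$ and $\|g\|\le L\|g'\|$.

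The notation $F\lesssim G$ means $F\le CG$, where $C$ depends only on $L,c,D$ and on the gain $K$ and rate $\kappa$ chosen below. In particular, $C$ never depends on time, initial data, signals or their nominal values.

### A. Augmented system

Let $\dot z=y_x(t,0)-r$ with $z(0)=z_0\in\mathbb R$. Take $v=\dot u$ as the new input, so that $v=0$ for $t<0$, and put $v_D(t)=v(t-D)$. With $a(x)=xc(x)/L$, $b(x)=-x/L$ and $w=y+bu_D$, the system becomes

$$
\begin{aligned}
\dot u_D&=v_D,\\
w_t&=\mathcal Aw+f,\qquad f:=au_D+bv_D+d,\\
\dot z&=w_x(t,0)+u_D/L-r,
\end{aligned}\tag{2}
$$

where $\mathcal Ag=g''+cg$ on $\mathcal D=H^2(0,L)\cap H_0^1(0,L)$.

### B. Modal decomposition

The operator $\mathcal A$ is self-adjoint and has an orthonormal eigenbasis $(e_j)_{j\ge1}$, with eigenvalues $\lambda_1>\lambda_2>\cdots\to-\infty$. Write $g_j=\langle g,e_j\rangle$. Then $g\in\mathcal D$ if and only if $(\lambda_jg_j)$ is square summable. Let $n\ge0$ be the number of nonnegative eigenvalues, and set

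$$
\mu=-\lambda_{n+1}>0,\qquad S(t)h=\sum_{j>n}e^{\lambda_jt}h_je_j .
$$

Solutions are understood in the mild sense, which includes classical solutions: $w\in C(\mathbb R_+;L^2)$, and $\dot w_j=\lambda_jw_j+f_j$ holds in integrated form for every $j$. Hence

$$
w(t)=\sum_{j\le n}w_j(t)e_j+S(t)w(0)+\int_0^tS(s)f(t-s)\,ds. \tag{3}
$$

**Lemma 1.** *Let $k(t)=(\mu+1/t)^{3/4}e^{-\mu t}$. For $t>0$,*

$$
\|g'\|_\infty\lesssim\|g\|^{1/4}\|\mathcal Ag\|^{3/4}\lesssim\|\mathcal Ag\|\qquad(g\in\mathcal D,\ g_1=\dots=g_n=0), \tag{4}
$$

$$
\|(S(t)h)'\|_\infty\lesssim k(t)\|h\|\qquad(h\in L^2), \tag{5}
$$

$$
\|S(t)h\|_{H_0^1}\lesssim e^{-\mu t}\|h\|_{H_0^1}\qquad(h\in H_0^1). \tag{6}
$$

**Proof.** By Rolle's theorem $g'$ vanishes somewhere, so $\|g'\|_\infty^2\le2\|g'\|\|g''\|$. Integration by parts gives $\|g'\|^2\le\|g\|\|g''\|$. Moreover $\mu\|g\|\le\|\mathcal Ag\|$, so $\|g''\|=\|\mathcal Ag-cg\|\lesssim\|\mathcal Ag\|$. This proves (4).

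For $\sigma\ge0$ we have $(\mu+\sigma)e^{-\sigma t}\le\mu+1/t$. Parseval's identity therefore gives

$$
\|S(t)h\|\le e^{-\mu t}\|h\|,\qquad \|\mathcal AS(t)h\|\le(\mu+1/t)e^{-\mu t}\|h\|,
$$

and (5) is (4) applied to $g=S(t)h$.

For $h\in\mathcal D$, integration by parts gives

$$
\sum_{j\ge1}(\|c\|_\infty-\lambda_j)h_j^2=\|h'\|^2+\int_0^L(\|c\|_\infty-c)h^2\,dx .
$$

The right side lies between $\|h'\|^2$ and $(1+2L^2\|c\|_\infty)\|h'\|^2$. The weights on the left are positive (take $h=e_j$), and $S(t)$ multiplies each $h_j$ by a number in $[0,e^{-\mu t}]$. This proves (6) on $\mathcal D$, and on $H_0^1$ by density and (5). $\square$

### C. Finite-dimensional truncated model

For $h\in L^2$, let $\ell(h)$ be the derivative at $x=0$ of the function $\sum_{j>n}\lambda_j^{-1}h_je_j\in\mathcal D$. By (4), $\ell$ is a bounded linear form on $L^2$, so $\ell(h)=\sum_{j>n}e_j'(0)h_j/\lambda_j$. By its definition,

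$$
\ell(\mathcal Ag)=g'(0)-\sum_{j\le n}e_j'(0)g_j\qquad(g\in\mathcal D). \tag{7}
$$

Define the bounded linear map $\Pi:\mathbb R\times L^2\times\mathbb R\to\mathbb R^{n+2}$ by

$$
\Pi(p,g,q)=\big(p,\,g_1,\dots,g_n,\,q-\ell(g)\big)^\top .
$$

In this notation, the quantities introduced in [1] are $\zeta=z-\ell(w)$ and

$$
X=\Pi(u_D,w,z)=(u_D,w_1,\dots,w_n,\zeta)^\top,\qquad B=\Pi(1,b,0),\qquad \Gamma=\Pi(0,d,-r),
$$

$$
A=\begin{pmatrix}
0&0&\cdots&0&0\\
a_1&\lambda_1&&0&0\\
\vdots&&\ddots&&\vdots\\
a_n&0&&\lambda_n&0\\
\frac1L-\ell(a)&e_1'(0)&\cdots&e_n'(0)&0
\end{pmatrix}.
$$

Comparing rows, and using (7) for the last one, we get

$$
A\,\Pi(p,g,q)=\Pi\big(0,\ \mathcal Ag+ap,\ g'(0)+p/L\big)\qquad(g\in\mathcal D). \tag{8}
$$

Applying $\Pi$ to (2) therefore yields

$$
\dot X=AX+Bv_D+\Gamma . \tag{9}
$$

The Appendix justifies this step for mild solutions.

If $\varphi\in H^2(0,L)$ and $\varphi(0)=0$, then $\varphi+\varphi(L)b\in\mathcal D$. Since $a=-cb$, (8) takes the form

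$$
A\,\Pi\big(\varphi(L),\ \varphi+\varphi(L)b,\ q\big)=\Pi\big(0,\ \varphi''+c\varphi,\ \varphi'(0)\big). \tag{10}
$$

### D. Controllability of the truncated model

The Hautus test states that $(A,B)$ is controllable if and only if $[A-\lambda I\ \ B]$ is onto for every $\lambda\in\mathbb C$. The pole-shifting theorem states that, for a real controllable pair, a real state feedback can assign any real monic characteristic polynomial of the appropriate degree. See [16] for both.

**Lemma 2.** *The pair $(A,B)$ is controllable.*

**Proof.** Extend $\Pi$ and (10) complex-linearly. Given $\lambda\in\mathbb C$ and $\eta=(0,\eta_1,\dots,\eta_{n+1})^\top\in\mathbb C^{n+2}$, let $\varphi\in H^2$ solve the linear Cauchy problem

$$
\varphi''+(c-\lambda)\varphi=\sum_{j\le n}\eta_je_j,\qquad\varphi(0)=0,\qquad\varphi'(0)=\eta_{n+1}.
$$

Put $\xi=\Pi(\varphi(L),\varphi+\varphi(L)b,0)=\varphi(L)B+\Pi(0,\varphi,0)$. By (10), and since $\ell(e_j)=0$ for $j\le n$,

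$$
(A-\lambda I)\xi+\lambda\varphi(L)B=\Pi\big(0,\ \varphi''+(c-\lambda)\varphi,\ \varphi'(0)\big)=\eta .
$$

So the range of $[A-\lambda I\ \ B]$ contains every vector with first entry $0$. It also contains $B$, whose first entry is $1$. $\square$

### E. Control law

The matrix $e^{-DA}$ is invertible and commutes with $A$, so $(A,e^{-DA}B)$ is controllable too. Fix any $K\in\mathbb R^{1\times(n+2)}$ for which $A_K=A+e^{-DA}BK$ is Hurwitz. For $t\ge0$, the control is $u(t)=\int_0^tv(s)\,ds$, where

$$
v(t)=KZ(t),\qquad Z(t)=X(t)+\int_{t-D}^te^{(t-D-\tau)A}Bv(\tau)\,d\tau . \tag{11}
$$

Here $Z$ is the Artstein transform [7] of $X$. Differentiating and using (9) gives

$$
\dot Z=AZ+e^{-DA}Bv+\Gamma=A_KZ+\Gamma,\qquad Z(0)=X(0). \tag{12}
$$

## III. Equilibrium and dynamics of deviations

### A. Characterization of the equilibrium

Fix arbitrary nominal values $r_e\in\mathbb R$ and $d_e\in L^2$, and let $\Gamma_e=\Pi(0,d_e,-r_e)$. Let $y_e\in H^2$ solve the Cauchy problem

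$$
y_e''+cy_e=-d_e,\qquad y_e(0)=0,\qquad y_e'(0)=r_e .
$$

Set $u_e=y_e(L)$ and $w_e=y_e+bu_e\in\mathcal D$.

The last column of $A$ is zero and $A_K$ is invertible, so the last entry of $K$ is nonzero (as also observed in [9, Remark 3]). There is thus a unique $z_e$ such that $X_e=\Pi(u_e,w_e,z_e)$ satisfies $KX_e=0$. Let $\zeta_e=z_e-\ell(w_e)$. Identity (10) gives $AX_e=-\Gamma_e$, whence

$$
A_KX_e+\Gamma_e=0,\qquad \mathcal Aw_e+au_e+d_e=0 . \tag{13}
$$

In particular, $X_e=-A_K^{-1}\Gamma_e$ and $w_{e,j}=-(a_ju_e+d_{e,j})/\lambda_j$ for $j>n$. These formulas define the equilibrium in [1], so the two equilibria coincide.

### B. Dynamics of deviations

The prefix $\Delta$ denotes the difference between a quantity and its nominal value, with $\Delta u_D=u_D-u_e$ and $\Delta Z=Z-X_e$. For $t\ge0$ we have

$$
v=K\Delta Z,\qquad \Delta\Gamma=\Pi(0,\Delta d,-\Delta r),\qquad \Delta f=a\Delta u_D+bv_D+\Delta d .
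$$

By (13), equations (12), (11) and (3) become

$$
\Delta Z(t)=e^{tA_K}\Delta X(0)+\int_0^te^{sA_K}\Delta\Gamma(t-s)\,ds, \tag{14a}
$$

$$
\Delta X(t)=\Delta Z(t)-\int_0^De^{(s-D)A}Bv(t-s)\,ds, \tag{14b}
$$

$$
\rho(t):=\Delta w(t)-S(t)\Delta w(0)=\sum_{j\le n}\Delta w_j(t)e_j+\int_0^tS(s)\Delta f(t-s)\,ds. \tag{14c}
$$

Each right-hand side involves only the data and quantities determined by the preceding lines.

## IV. Stability analysis

### A. Main stability result

Let $-\omega<0$ be the largest real part of an eigenvalue of $A_K$.

**Theorem 1.** *Let $0<\kappa<\min(\mu,\omega)$. There are $C_1,C_2>0$, depending only on $L,c,D,K,\kappa$, with the following property. For all $y_0\in H_0^1$ and $z_0\in\mathbb R$, all continuous $r,d$, and all nominal values $r_e,d_e$, the solution of the closed loop (2), (11) satisfies*

$$
\begin{aligned}
&\Delta u_D(t)^2+\Delta\zeta(t)^2+\|\Delta w(t)\|_{H_0^1}^2\\
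&\quad\le C_1e^{-2\kappa t}\Big(\Delta u_D(0)^2+\Delta\zeta(0)^2+\|\Delta w(0)\|_{H_0^1}^2\Big)\\
&\qquad+C_2\sup_{0\le s\le t}e^{-2\epsilon\kappa(t-s)}\big\{\Delta r(s)^2+\|\Delta d(s)\|^2\big\}
\end{aligned}\tag{15}
$$

*for all $t\ge0$ and all $\epsilon\in[0,1]$.*

**Remark 1.** This contains [1, Theorem 1], including the independence of the constants from $r_e$ and $d_e$. That theorem asserts (15) for some $\kappa>0$ and for $\epsilon<1$, with $C_2$ depending on $\epsilon$.

From now on $\kappa$ is fixed as in Theorem 1. Every signal will be compared with the function

$$
N(t)=e^{-\kappa t}\Big(|\Delta u_D(0)|+|\Delta\zeta(0)|+\|\Delta w(0)\|_{H_0^1}\Big)+\sup_{0\le s\le t}e^{-\kappa(t-s)}\big\{|\Delta r(s)|+\|\Delta d(s)\|\big\}.
$$

If $r(t)\to r_e$ and $d(t)\to d_e$ in $L^2$, then $N(t)\to0$, as one sees by splitting the supremum at $s=t/2$. Since $\Delta y=\Delta w-b\Delta u_D$, Theorem 1 with $\epsilon=1$ gives the following statement, which contains [1, Corollaries 1 and 2].

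**Corollary 1.** *In the setting of Theorem 1, $\|\Delta y(t)\|_\infty\lesssim N(t)$. If $r(t)\to r_e$ and $d(t)\to d_e$ in $L^2$, then $w(t)\to w_e$ in $H_0^1$, $y(t)\to y_e$ uniformly, $u(t)\to u_e$ and $\zeta(t)\to\zeta_e$.*

### B. Preliminary lemma for the proof of Theorem 1

**Lemma 3.** *For all $t\ge0$, $\ \|\Delta X(t)\|+\|\rho_x(t)\|_\infty\lesssim N(t)$.*

**Proof.** The function $e^{\kappa t}N(t)$ is nondecreasing, that is,

$$
N(t-s)\le e^{\kappa s}N(t)\qquad(0\le s\le t). \tag{16}
$$

We insert this inequality into the three lines of (14).

First, $\|\Delta\Gamma(t)\|\lesssim N(t)$ and $e^{-\kappa t}\|\Delta X(0)\|\lesssim N(t)$. Since $\kappa<\omega$, (14a) gives

$$
\|\Delta Z(t)\|\lesssim N(t)\Big(1+\int_0^\infty e^{\kappa s}\|e^{sA_K}\|\,ds\Big)\lesssim N(t).
$$

Second, $v$ equals $K\Delta Z$ at nonnegative times and $0$ at negative times. By (16), $|v(t-s)|\lesssim N(t)$ for all $t\ge0$ and $0\le s\le D$. So (14b) gives $\|\Delta X(t)\|\lesssim N(t)$. As $\Delta u_D$ is an entry of $\Delta X$, we also get $\|\Delta f(t)\|\lesssim N(t)$.

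Third, $\Delta w_1,\dots,\Delta w_n$ are entries of $\Delta X$, and $e_j\in H^2\subset C^1([0,L])$. So (14c) and (5) give

$$
\|\rho_x(t)\|_\infty\lesssim N(t)\Big(1+\int_0^\infty(\mu+1/s)^{3/4}e^{-(\mu-\kappa)s}\,ds\Big).
$$

The integral is finite because $3/4<1$ and $\kappa<\mu$. $\square$

### C. End of the proof of Theorem 1

We have $\Delta w(t)=\rho(t)+S(t)\Delta w(0)$, and $\Delta u_D,\Delta\zeta$ are entries of $\Delta X$. For $t>0$, Lemma 3 and (6) give

$$
|\Delta u_D(t)|+|\Delta\zeta(t)|+\|\Delta w(t)\|_{H_0^1}\lesssim N(t)+e^{-\mu t}\|\Delta w(0)\|_{H_0^1}\lesssim N(t).
$$

The same bound is trivial at $t=0$. Squaring proves (15) for $\epsilon=1$. Decreasing $\epsilon$ can only enlarge the right side of (15). $\square$

## V. Setpoint tracking analysis

**Theorem 2.** *In the setting of Theorem 1, assume also that $y_0\in H^2\cap H_0^1$. Then, for all $t\ge0$,*

$$
|y_x(t,0)-r(t)|+\|y_x(t,\cdot)-y_e'\|_\infty\lesssim N(t)+e^{-\kappa t}\|\mathcal A\Delta w(0)\|. \tag{17}
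$$

**Corollary 2.** *If moreover $r(t)\to r_e$ and $d(t)\to d_e$ in $L^2$, then $y(t)\to y_e$ in $C^1([0,L])$. In particular, $y_x(t,0)\to r_e$.*

**Proof of Theorem 2.** Write $\Delta y(t)=\rho(t)-b\Delta u_D(t)+S(t)\Delta w(0)$. Lemma 3 bounds the derivatives of the first two terms, uniformly in $x$, by a multiple of $N(t)$. For the third term, (4) gives

$$
\|(S(t)\Delta w(0))'\|_\infty\lesssim\|\mathcal AS(t)\Delta w(0)\|\le e^{-\mu t}\|\mathcal A\Delta w(0)\|.
$$

This bounds $\|\Delta y_x(t)\|_\infty$. Finally, $y_x(t,0)-r(t)=\Delta y_x(t,0)-\Delta r(t)$ because $y_e'(0)=r_e$, and $|\Delta r(t)|\le N(t)$. $\square$

**Remark 2.** The estimate of [1, Theorem 2] follows from (17) by enlarging the supremum in $N$: replace $\kappa$ there by $\epsilon\kappa$ and add $\|\dot d(s)\|$. That extra term arises in [1] because the trace is bounded through $\|\mathcal A\Delta w\|$, for which the Duhamel kernel has the nonintegrable singularity $1/s$. Corollary 2 shows that the hypothesis $\dot d(t)\to0$ in [1, Corollary 3] can be dropped.

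## VI. Illustration of the decay rate

The numerical example of [1] has $c=1.25$ and $L=2\pi$, so $\lambda_j=1.25-j^2/4$, $n=2$ and $\mu=1$. Its slowest assigned pole is $-0.5$. Theorems 1 and 2 therefore hold for every $\kappa\in(0,0.5)$. The rate constructed in the proof in [1] is at most $\mu/4=0.25$.

In general, Theorem 1 fails for every $\kappa>\min(\mu,\omega)$, as two families of solutions show.

- Take $r=r_e=0$, $d=d_e=0$, $y_0=e_{n+1}$ and $z_0=\ell(e_{n+1})$. Then $Z=0$, $v=0$ and $w(t)=e^{-\mu t}e_{n+1}$. So (15) forces $\kappa\le\mu$.
- Take $r=r_e$ and $d=d_e$. Integrating (9) over $[t,t+D]$ gives $\Delta X(t+D)=e^{DA}\Delta Z(t)=e^{DA}e^{tA_K}\Delta X(0)$. The vector $\Delta X(0)$ is arbitrary: its first entry is $-p$ when $(r_e,d_e)=(p/L,-pa)$, and the others are set by $y_0$ and $z_0$. So (15) forces $\kappa\le\omega$.

We make no claim at $\kappa=\min(\mu,\omega)$.

## VII. Conclusion

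The stability and tracking theorems of [1] both follow from Lemma 3, which applies the monotonicity (16) to the three convolutions (14). Identity (10) supplies both the controllability of the design model and the equilibrium. The argument uses full-state feedback and an exactly known constant delay, since these make (14) triangular. An observer or a delay mismatch would in general couple the equations and require an additional argument.

## Appendix: Technical lemma

**Lemma 4.** *Let $y_0\in H_0^1$, $z_0\in\mathbb R$, and let $r,d$ be continuous. For every piecewise continuous $v$ vanishing for $t<0$, the mild solution $w$ has a locally integrable trace $w_x(\cdot,0)$, and (9) holds in integrated form. The closed loop (2), (11) has exactly one solution on $\mathbb R_+$.*

**Proof.** Let $Y=C^1([0,L])\cap H_0^1$, a Banach space for the norm $\|g'\|_\infty$. By (5) and the identity $S(t)=S(\tau)S(t-\tau)$ for $0<\tau\le t$, the map $(t,h)\mapsto S(t)h$ is continuous from $(0,\infty)\times L^2$ to $Y$. Since $k$ is integrable, the integral in (3) converges in $Y$, and it is continuous in $t$ by dominated convergence. Thus $w:(0,\infty)\to Y$ is continuous and is integrable near $0$. In particular, $z$ is well defined.

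Fix $t$ and let $(p,g,q)=\int_0^t(u_D,w,z)\,ds$. The sequence $\lambda_jg_j=w_j(t)-w_j(0)-\int_0^tf_j\,ds$ is square summable, so $g\in\mathcal D$. Moreover,

$$
\mathcal Ag+ap=w(t)-w(0)-\int_0^t(bv_D+d)\,ds,\qquad g'(0)+\frac pL=z(t)-z_0+\int_0^tr\,ds .
$$

Substituting in (8) gives $A\int_0^tX\,ds=X(t)-X(0)-\int_0^t(Bv_D+\Gamma)\,ds$, which is (9).

In closed loop, (12) determines $Z$, hence $v$, hence $(u,w,z)$. This proves uniqueness. For existence, solve $\dot Z=A_KZ+\Gamma$ with $Z(0)=\Pi(0,y_0,z_0)$, set $v=KZ$ for $t\ge0$, and solve (2). Both $Z$ and the Artstein transform of the resulting $X$ solve $\dot\xi=A\xi+e^{-DA}Bv+\Gamma$ with the same initial value. They coincide, so (11) holds. $\square$
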